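# Limits of Coupling Methods for the Monomer-Dimer Model on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Berg and Brouwer sample from the monomer-dimer model with parameter $\lambda$ on the $d$-dimensional torus by updating cubes of side about $4\lambda d$, and they analyse this procedure by coupling. We study how far the cubes can be shrunk when $\lambda$ is fixed and $d$ is large. The least side for which exact resampling of a random cube contracts the Hamming distance is $(1+o(1))\sqrt{8\lambda d}$. Without cubes, Markovian coupling fails altogether. For every $\lambda>0$ and $d\ge d_0(\lambda)$, the torus of side $N$ has two matchings from which every Markovian coupling of the Jerrum-Sinclair chain needs more than $2^N$ steps to meet, with probability at least $1-2^{4-N}$. This chain is known to mix in $O(|E|\ln|E|)$ steps, where $E$ is the edge set. The lower bound persists if the coupling acts on whole batches of steps, of Poisson size with mean up to $|E|/(2d)^{20}$.

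*Mathematics Subject Classification:* 60K35, 60J10, 82B20, 82C20.
*Key words and Phrases:* Monomer-dimer model, Markovian coupling, Block dynamics, Damage spreading.

## 1 Introduction

The monomer-dimer model is a classical model of Statistical Physics (see Heilmann and Lieb [10]) and a standard test case for sampling algorithms. Let $G$ be a finite graph and $\lambda>0$. The *monomer-dimer distribution* $\mu_G$ gives a matching $M$ of $G$ the probability $\lambda^{|M|}/Z(G)$. If $M$ covers a vertex $v$, we write $M(v)$ for the partner of $v$. Otherwise $v$ is *unmatched*. An *edge of disagreement* of two matchings is an edge belonging to exactly one of them, and their *Hamming distance* is the number of such edges.

Van den Berg and Brouwer [3] gave a nearly linear sampling algorithm for the $d$-dimensional torus. It repeatedly picks a cube of side $l=\lceil(4d+2)\lambda\rceil$ and runs the Markov chain $mc_\lambda$ of Jerrum and Sinclair [11] inside it. Their proof rests on a coupling in which one disagreement on the boundary of a cube causes, on average, at most $\lambda(2d-1)$ disagreements inside. They suggest trying to improve this estimate, which would allow smaller cubes. One may also hope to drop the cubes and couple $mc_\lambda$ directly.

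We settle both points for fixed $\lambda$ and large $d$. The best constant in the estimate is asymptotic to $\sqrt{2\lambda d}$, and the least side giving contraction in Hamming distance is asymptotic to $\sqrt{8\lambda d}$ (Theorems 2.2 and 3.1). Our main result, Theorem 3.7, says that from a suitable pair of initial states every Markovian coupling of $mc_\lambda$ needs a time exponential in the side of the torus. We prove no lower bounds for small $d$.

The paper is self-contained, apart from a known mixing bound which serves only for comparison.

## 2 Preliminaries

We first fix terminology and recall what is known about $mc_\lambda$. Then we sharpen the estimate of [3].

### 2.1 Couplings

For two distributions on matchings, $W_1(\mu,\nu)$ denotes the least expected Hamming distance under a coupling. If $f(M)=\sum_{e\in M}c_e$ with all $|c_e|\le1$, then

$$W_1(\mu,\nu)\ge|\mu(f)-\nu(f)|. \tag{2.1}$$

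Let $P$ be a transition matrix. A *Markovian coupling* of $P$ is a process $(X_i,Y_i)$, adapted to a filtration $(\mathcal F_i)$, such that given $\mathcal F_i$ the laws of $X_{i+1}$ and $Y_{i+1}$ are $P(X_i,\cdot)$ and $P(Y_i,\cdot)$. The joint law may depend on the whole past. When studying the first meeting time, we may assume that the copies stay together after meeting.

We write $P_s=e^{s(P-I)}$ for a batch of steps whose number is Poisson with mean $s$. In a Markovian coupling of $P_s$, one copy may see the whole batch of the other before it moves.

### 2.2 The Jerrum-Sinclair chain and earlier results

Let $E$ be the edge set. In one step of $mc_\lambda$, each edge $av$ is chosen with probability $1/(2|E|)$, and with the remaining probability nothing happens. There are three kinds of *move*.

1. If $a$ and $v$ are unmatched, $av$ is *added* with probability $\alpha=\min\{1,\lambda\}$.
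2. If $av$ is in the matching, it is *deleted* with probability $\beta=\min\{1,1/\lambda\}$.
3. If $a$ is unmatched and $v$ is matched to $c$, then $vc$ is replaced by $av$. We call this the *slide* $(a,v,c)$.

A move changes the status (matched or unmatched) of exactly two vertices, which we call its *ends*. The ends of the slide $(a,v,c)$ are $a$ and $c$.

**Theorem 2.1** (Chen, Feng, Ju, Miao, Yin and Zhang [6]). *For fixed $\lambda$ and fixed maximum degree, $mc_\lambda$ has mixing time $O(|E|\ln|E|)$.*

See [7] and [13] for the related single-edge dynamics.

The closest predecessor of our main result is due to Kumar and Ramesh [12]. They constructed bipartite graphs on which every Markovian coupling of a related chain, on perfect and near-perfect matchings, is exponentially slow. In physics, the failure of particular couplings is known as damage spreading [4]. Bérard [2] gave a probabilistic cellular automaton for which all couplings by i.i.d. local update functions fail.

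### 2.3 A sharp result on the spatial dependencies

Occupying one more boundary edge of a region removes a vertex from it. So the estimate of [3] is a bound on $W_1(\mu_G,\mu_{G-v})$.

**Theorem 2.2.**

*(a) If $G$ has maximum degree at most $D$, then $W_1(\mu_G,\mu_{G-v})\le\sqrt{1+\lambda D}$.*

*(b) Let $G$ be the cube $\{0,\dots,l\}^d$, and let $f_v(M)=\sum_{e\in M}(-1)^{\mathrm{dist}(e,v)}$. For fixed $\lambda$ and $d\to\infty$, uniformly in $l\ge1$ and $v$,*

$$W_1(\mu_G,\mu_{G-v})\ge\mu_G(f_v)-\mu_{G-v}(f_v)\ge(1-o(1))\sqrt{\lambda\deg(v)}. \tag{2.2}$$

Part (a) is essentially known. It combines the coupling of [3] with the tree estimate of Bayati et al. [1]; compare [7, Section 6]. Both parts use Godsil's tree of paths [9].

*Proof.* For a self-avoiding path $\gamma=(v_0,\dots,v_j)$ with $v_0=v$, let $p(\gamma)$ be the probability that its tip $v_j$ is unmatched in $G-\{v_0,\dots,v_{j-1}\}$. With $\gamma'$ ranging over the one-step extensions of $\gamma$, we have

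$$1/p(\gamma)=1+\lambda\sum_{\gamma'}p(\gamma'). \tag{2.3}$$

Reveal the partner of $v$ under $\mu_G$, then the partner of that vertex under $\mu_{G-v}$, and so on alternately. The resulting path $\Pi$ goes from $\gamma$ to $\gamma'$ with probability $\lambda p(\gamma)p(\gamma')$ and stops with probability $p(\gamma)$. When it stops, the remaining parts of the two matchings have the same law, and we take them equal. In this coupling the edges of disagreement are exactly those of $\Pi$.

(a) Put $S=\lambda\sum p(\gamma')$ and $r=\sqrt{1+\lambda D}$. The probability that $\Pi$ makes fewer than two further steps from $\gamma$ is

$$\frac{1+\lambda\sum p(\gamma')^2}{1+S}\ge\frac{1+S^2/(\lambda D)}{1+S}\ge\frac2{1+r}.$$

The last inequality is equivalent to $(r-1)+S^2/(r-1)\ge2S$. So the expected length of $\Pi$ is at most $1+2\sum_{i\ge1}\big(\frac{r-1}{r+1}\big)^i=r$.

(b) A step of $\Pi$ away from $v$ contributes $+1$ to the difference of the two values of $f_v$, and a step towards $v$ contributes $-1$. The middle term of (2.2) is therefore the expected distance from $v$ to the tip of $\Pi$. We compare $\Pi$ with an explicit walk.

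Let $\phi(t)>0$ solve $\lambda t\phi^2+\phi=1$. For $d\le t\le2d$ we have $\phi(t)\sim(\lambda t)^{-1/2}$ and $\phi(t\pm1)=\phi(t)(1+O(1/d))$. Put $\tilde p(\gamma)=\phi(\deg v_j)$, and define $\zeta$ by

$$1/\tilde p(\gamma)=1+\zeta(\gamma)+\lambda\sum_{\gamma'}\tilde p(\gamma'). \tag{2.4}$$

Let $R(\gamma)$ count the steps of $\gamma$ which use a coordinate used before. If $v_{j-2i-1}$ is adjacent to $v_j$, then $R\ge i$. So at most $R+1$ neighbours of the tip lie on $\gamma$. Degrees of adjacent vertices differ by at most 1, and hence

$$-O(d^{-1/2})\le\zeta\le O\big((1+R)d^{-1/2}\big). \tag{2.5}$$

Consider the walk which goes from $\gamma$ to $\gamma'$ with probability $\lambda\tilde p(\gamma)\tilde p(\gamma')\le1/d$, and stops with probability $\tilde p(\gamma)(1+\zeta(\gamma))$. The stopping probability is at least $cd^{-1/2}$, and step $j$ reuses a coordinate with conditional probability at most $2j/d$. Summing over steps and pairs of steps shows that $R$ has bounded second moment.

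By (2.5), the length of this walk divided by $\sqrt{\lambda\deg v}$ converges in law to an exponential variable of mean 1. The same holds for the distance of its tip from $v$, which differs from the length by at most $2R$. By Fatou's lemma, it now suffices to show that the law $\tilde\pi$ of this walk is close in variational distance to the law $\pi$ of $\Pi$.

Put $g=(p+\tilde p)/\sqrt{p\tilde p}\ge2$. Add (2.3) and (2.4), and multiply by $\sqrt{p\tilde p}$. This gives

$$g(\gamma)=\sqrt{p(\gamma)\tilde p(\gamma)}\,(2+\zeta(\gamma))+\sum_{\gamma'}\lambda\sqrt{p(\gamma)p(\gamma')\tilde p(\gamma)\tilde p(\gamma')}\;g(\gamma').$$

Iterating from the trivial path, we obtain

$$\sum_\gamma\sqrt{\pi(\gamma)}\,b(\gamma)\ge1,\qquad\text{where } b=\sqrt{\tilde\pi}\;\frac{1+\zeta/2}{\sqrt{1+\zeta}}\ge\sqrt{\tilde\pi}.$$

Consequently $\|b-\sqrt\pi\|_2^2$ and $\|b-\sqrt{\tilde\pi}\|_2^2$ are both at most

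$$\|b\|_2^2-1=\sum_\gamma\tilde\pi\,\frac{\zeta^2}{4(1+\zeta)}=O(1/d).$$

So the variational distance between $\pi$ and $\tilde\pi$ is $O(d^{-1/2})$. □

## 3 Lower bounds on the $d$-dimensional torus

### 3.1 The size of the cubes

The *block dynamics* on $\mathbb Z_N^d$ chooses a uniform translate of $\{0,\dots,l\}^d$ and resamples its edges from their conditional distribution. This is the chain which the algorithm of [3] approximates. We say that it *contracts* if, from any two distinct matchings, some coupling of one step reduces the expected Hamming distance.

**Theorem 3.1.** *Let $N\ge2l+3$. The block dynamics contracts if $l>2\sqrt{1+2\lambda d}$. For fixed $\lambda,\xi>0$ and sufficiently large $d$, it does not contract if $1\le l\le(1-\xi)\sqrt{8\lambda d}$.*

*Proof.* By the triangle inequality for $W_1$, as in path coupling [5], it suffices for the first claim to consider pairs $M$, $M+e$. There are $l(l+1)^{d-1}$ translates containing $e$, and these remove the disagreement. There are $2(l+1)^{d-1}$ translates containing exactly one endpoint of $e$. By Theorem 2.2(a), each of these adds on average at most $\sqrt{1+2\lambda d}$ disagreements. The first claim follows.

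For the second, take $M=\emptyset$ and $e=uv$. Translates containing only $u$ are disjoint from translates containing only $v$. Apply (2.1) with $c_e=1$, with the coefficients of $-f_u$ and $-f_v$ on these two families of translates, and with zero elsewhere. After one step, under any coupling, the expected distance is at least

$$1+N^{-d}(l+1)^{d-1}(2w-l),$$

where $w$ is the average of the middle term of (2.2) over the vertices of a face.

The average degree on a face is at least $2(d-1)l/(l+1)$, and $\sqrt{\deg}\ge\deg/\sqrt{2d}$. Hence $w\ge(1-o(1))\sqrt{2\lambda d}\;l/(l+1)$. This exceeds $l/2$ in the stated range. □

### 3.2 Description and motivation of the method for $mc_\lambda$

From now on the graph is a $d$-dimensional torus whose sides are at least 4 and whose first side is $N$. It has degree $D=2d$ and no triangles, and two vertices have at most two common neighbours. We fix $\lambda$ and take $D$ large. Constants may depend on $\lambda$, but not on $D$ or the sides.

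A natural plan is to show that the number of disagreements drifts upwards whenever it is a small fraction of the volume. On a lattice this plan meets an obstacle. The disagreements may fill a large cube with relatively small boundary, which is the very geometry that makes block couplings succeed.

We therefore follow only a few disagreements at a time. If their surroundings are crowded with other disagreements, a lost one can be replaced. If not, we show that they multiply. This requires a typical environment around them, and we cannot invoke stationarity, since the coupling influences where they go. So we also show that the chain regularizes its environment from any initial state. Finally we compare with oriented percolation, using the contour method of [8].

**Rounds.** Give each edge a rate one Poisson process of *rings*, with uniform marks that decide acceptance. Then additions, deletions and slides have rates $\alpha$, $\beta$ and 1. Running for time $\delta$ gives $P_s$ with $s=2|E|\delta$, where $P$ is the matrix of $mc_\lambda$.

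We consider a Markovian coupling $(X,Y)$ of $P_s$ with $\frac12D^{-20}\le\delta\le D^{-20}$, and call its steps *rounds*. For each copy and round, sample the rings from their conditional law given the initial and final state of that copy. Given the past at the start of a round, the rings of each copy are then Poisson. The two sets of rings may depend on each other arbitrarily.

**Notation.** The *layer* $H_y$ consists of the vertices with first coordinate $y$, and $e_1$ is the first unit vector. A *cross edge* joins two layers. For a given matching, let $m(v)$ be the number of unmatched neighbours of $v$. Let $k(v)$ be the number of neighbours of $v$ in its own layer which are covered by cross edges. Put

$$A=2+12/\beta,\qquad B=4A+4,\qquad\varepsilon=1/(100B),$$

$$\eta=D^{-0.01},\qquad x=(\ln D)^{3/2},\qquad K=\lceil(\ln D)^2\rceil.$$

Choose a multiple $h$ of $\delta$ in $[D^{-0.9},2D^{-0.9}]$. Choose multiples $\tau\in[\ln D,2\ln D]$ and $L\in[D^5,2D^5]$ of $h$.

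**Initial states.** Take a Hamiltonian path in each layer. Let $X_0$ consist of the odd-numbered edges of these paths and $Y_0$ of the even-numbered ones. Neither matching has a cross edge, and both have $m\le4$ everywhere.

### 3.3 Estimates for a single copy

The coupling can correlate events in distant layers. We therefore record probability bounds in a form that can be multiplied.

Fix one copy, say $X$. Let $\mathcal G_t$ be generated by the whole past at the start of the current round, together with the rings of $X$ up to time $t$. A *test* is a nonnegative right-continuous $\mathcal G$-supermartingale of finite variation. It *lives on* a time interval and a set of layers if it is constant outside the interval, and jumps only at rings of $X$ on edges meeting those layers. An event has *price* at most $q$ if some test starts at a value at most $q$ and ends at a value at least 1 on the event.

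The probability of an event is at most its price. Adding tests gives a union bound for prices, and the events may be chosen using the information available when their tests start. We also have a *product rule*. Tests without common jump times have a product which is again a test, by integration by parts. So prices multiply for events whose tests live on non-overlapping time intervals, or on sets of layers at distance at least 2.

Suppose that at the start of each of $n$ consecutive rounds we select some moves available to $X$. Count the rings in that round which would produce a selected move from the state at its start. For an interval $I$ of rounds, let $\mathcal N(I)$ be the total count, and let $\Lambda(I)$ be $\delta$ times the sum of the selected rates.

**Lemma 3.2.** *For $0<\theta\le1$, the event that*

$$|\mathcal N(I)-\Lambda(I)|\le\theta\Lambda(I)+x/\theta \tag{3.1}$$

*fails for some $I$ has price at most $2ne^{-x}$.*

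*Proof.* Start the two martingales $\exp(\pm\theta\mathcal N-(e^{\pm\theta}-1)\Lambda)$ at each round, and stop them on reaching $e^x$. Use $e^{\pm\theta}-1\le\pm\theta+\theta^2$. □

In the next two lemmas $t_0$ is a multiple of $h$, and the state at time $t_0$ is arbitrary. The tests start at $t_0$, end with the stated interval, and live on the layers within distance $D^{0.05}$ of $v$.

**Lemma 3.3.** *The event that $m(v)>\eta D$ at some time in $[t_0+h,t_0+2h]$ has price at most $\exp(-D^{0.9})$. For $t_0=0$ and our initial states, the interval may be replaced by $[0,2h]$.*

*Proof.* A matched vertex $w$ becomes unmatched at rate $\beta+m(X(w))$. An unmatched vertex $w$ becomes matched at rate $D-(1-\alpha)m(w)$. Both rates are at most $D$. So $m(u)$ jumps at rate at most $D^2$, by at most 2. If $m\le M$ within distance 2 of $u$, the drift of $z=m(u)$ is at most

$$(D-z)(1+M)-z\big(D-(1-\alpha)M\big)\le D+D(M-z)-\alpha zM. \tag{3.2}$$

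Put $\sigma=\alpha\eta^2D/10$ and $\theta=\sigma/D$, and define the barrier

$$b(u,t)=\sigma\,\mathrm{dist}(u,v)+\max\{\eta D,\;2D-\sigma D(t-t_0)\}.$$

For the second statement, replace the maximum by $\eta D$. Since $\sigma h\ge2$, we have $b(v,t)=\eta D$ on the interval in question. Stop at the first time that $Z_u=m(u)-b(u,t)\ge0$ for some $u$. Only vertices within distance $D/\sigma\le D^{0.03}$ of $v$ can cause this, and initially all $Z_u\le-\sigma$.

Before stopping, (3.2) applies with $M=b(u,t)+2\sigma$. If $Z_u\ge-\sigma$, then $M-z\le3\sigma$ and $\alpha zM\ge9\sigma D$. So $Z_u$ has drift at most $-4\sigma D$, and $e^{\theta Z_u}$ has drift at most

$$e^{\theta Z_u}(-4\theta\sigma D+4\theta^2D^2)=0.$$

If $Z_u<-\sigma$, the drift of $e^{\theta Z_u}$ is at most $D^2e^{-\theta\sigma}$. Hence the stopped process

$$e^{\theta Z_u}+D^2e^{-\theta\sigma}(t_0+2h-t)$$

is a test. Now $\theta\sigma=\alpha^2D^{0.96}/100$, and there are at most $(D+1)^{D^{0.03}}$ relevant vertices $u$. Summing their tests proves the lemma. □

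**Lemma 3.4.** *The event that $k(v)>\varepsilon D$ at some time in $[t_0+\tau,t_0+\tau+h]$ has price at most $\exp(-cD\ln D)$, with $c=c(\lambda)>0$. For $t_0=0$ and our initial states, the interval may be replaced by $[0,\tau+h]$.*

*Proof.* Consider the cross edges at the neighbours of $v$ in its own layer. Let $U_t$ count those occupied throughout $[t_0,t]$, and let $V_t$ count their insertions after $t_0$. Then $k(v)\le U_t+V_t$.

We have $U_{t_0}\le D$, and $U_t$ decreases at rate at least $\beta U_t$. So $(1+e^{\beta(t-t_0)})^{U_t}$ is a test. It shows that $U_{t_0+\tau}\ge\varepsilon D/2$ has price at most $2^De^{-\beta\tau\varepsilon D/2}$. For our initial states $U_t=0$.

The rate of $V$ is at most $2m(v)+m(v+e_1)+m(v-e_1)$. Divide $[t_0,t_0+\tau+h]$ into $n\ge D^{0.9}$ intervals of length $h$. Call an interval bad if one of these three values of $m$ exceeds $\eta D$ during it.

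If more than $2\eta n+1$ intervals are bad, then at least $\eta n$ of them are pairwise non-adjacent and different from the first. By Lemma 3.3 and the product rule, this has price at most

$$2^n\big(3e^{-D^{0.9}}\big)^{\eta n}\le\exp(-D^{1.7}).$$

Otherwise the integrated rate $\Lambda$ of $V$ is at most $13\eta D\tau$. Use the test $\exp(\theta V-(e^\theta-1)\Lambda)$ with $e^\theta=1/(\eta\tau)$. It shows that $V\ge\varepsilon D/2$, together with this bound on $\Lambda$, has price at most $\exp(13D-\theta\varepsilon D/2)$. Since $\theta\ge0.005\ln D$, the lemma follows. □

### 3.4 Survival and spread of the disagreements

The *slab* $F_y$ is $H_y\cup H_{y+1}$. Each vertex of a slab has exactly one neighbour outside it, and each vertex outside has at most one neighbour inside.

A *hole* is a vertex which is unmatched in exactly one of $X,Y$. The *particles* of a slab are its holes, with *value* $A$, and its edges of disagreement (both endpoints in the slab), with value 1. We write $\Phi$ for the total value of a set of particles.

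Fix $y$ and a time window $[jL,(j+1)L]$. Suppose that at its start we are given a set $T$ of at most $2K$ particles of $F_y$ with $\Phi(T)\ge K/2$. We run three *trackers*: $T$ in $F_y$, and $T^\pm$ in $F_{y\pm1}$, the last two initially empty. After each round, every tracker discards the members whose status has changed in either copy.

At the start of the window and after each round, the trackers are then *filled*, beginning with $T$. A tracker adds eligible particles of its slab one at a time, holes first, until none is left or it has $2K$ members. A particle is eligible if it is within distance 2 of a current or just discarded member of that tracker or of $T$. Let $W$ be the union of the three trackers.

We call the window *regular* if the following conditions hold.

- **(R1)** In no round does either copy have two rings within distance 5 of $W$.
- **(R2)** For each copy, (3.1) holds for all $I$, for $\theta\in\{1/10,D^{-2}\}$, and for each of the at most 20 selection rules used below.
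- **(R3)** At the start of each round, $m\le\varepsilon D$ and $k\le\varepsilon D$ within distance 1 of $W$, in both copies.

Under (R1), a round acts within distance 2 of $W$ as at most one move in each copy, and these moves were available at its start. The rest of this subsection is deterministic.

**Lemma 3.5.** *In a regular window, let $S$ be one of the trackers. Consider an interval of rounds, each starting with $\Phi(S)<K$. Let $t$ be the total duration of those which start with $S\ne\emptyset$. Then the change of $\Phi(S)$ over the interval is at least $t-O(x)$.*

*Proof.* Let $F$ be the slab of $S$, and consider one such round. At its start $S$ is not full, so it contains all particles of $F$ within distance 2 of it. Let $J$ be the change in the total value of the particles of $F$ in this neighbourhood. At most four vertices and four edges change there, so $|J|\le B$.

After filling, either all particles of $F$ in this neighbourhood are tracked, or $\Phi(S)\ge2K$. In both cases $\Phi(S)$ has changed by at least $J$.

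We select four sets of moves. We describe them for $X$, and include the corresponding moves of $Y$.

- A slide $(a,v,c)$ is *clean* if $a\in S$, the edge $vc$ lies in $F$ and belongs to both copies, and every $Y$-unmatched neighbour of $v$ lies in $F$ and is not a hole.
- A move is *risky* if it is not clean and has a hole of $S$ as an end.
- A deletion is *good* if it deletes an edge of $S$ with no hole as an endpoint.
- A slide $(a,v,c)$ is *exposed* if $vc\in S$ and $a\notin F$.

Let $n_c,n_r,n_g,n_x$ count the moves of these four kinds in the round. We claim that

$$J\ge\tfrac12n_c+\tfrac12(A-2)n_g-2Bn_r-2n_x. \tag{3.3}$$

If a move is risky, this follows from $J\ge-B$. So suppose that neither move is risky. Then a hole of $S$ can be lost only by a clean slide. An edge of $S$ cannot be inserted into the copy that lacks it, since such a move would be risky. So it can be lost only by a move which removes it. Call such a move a *cut*. No end of a cut is a hole in $F$.

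Call the two moves $\mu$ and $\nu$, where either may be absent. A vertex which is not a hole becomes one if it is an end of exactly one of them. If neither move is clean or a cut, then $J\ge0$. By symmetry two cases remain, with $\mu$ the move of $X$.

*Case 1: $\mu=(a,v,c)$ is clean.* The edge $av$ becomes a particle. Indeed, $\nu$ cannot insert it, because $a$ and $v$ are matched in $Y$.

Suppose that $c$ is an end of $\nu$. Then $\nu$ is the deletion of $vc$ or a slide $(b,v,c)$, and it is neither clean nor a cut. Its other end, $v$ or $b$, lies in $F$ and becomes a hole. This makes up for the loss of $a$, so $J\ge1$.

Otherwise $c$ becomes a hole and makes up for $a$. If $\nu$ is also clean, the same applies to $\nu$, and $J\ge2$. If $\nu$ is a cut, one of its ends lies on the removed edge and differs from $a$ and $c$. That end becomes an additional hole, and $J\ge A$. For any other $\nu$ we have $J\ge1$.

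*Case 2: $\mu$ is a cut and neither move is clean.* At most two particles are lost, and these are edges. So $J\ge-2$, and $J\ge A-2$ if an end of $\mu$ in $F$ becomes a hole.

If $\mu$ is a deletion, its ends are matched in $Y$, but not to each other. They cannot both be ends of $\nu$, so one becomes a hole.

If $\mu=(a,v,c)$ is a slide which is not exposed, a hole is created unless $\nu$ has the same ends. In that case $\nu=(a,v',c)$ with $v'=Y(c)\ne v$. The vertex $v'$ has two neighbours in $F$, so it lies in $F$. Thus $av$ and $av'$ become particles, and $J\ge0$. This proves (3.3).

Next we estimate the rates. Let $S$ have $n_1$ holes and $n_2$ edges. Consider a hole $a\in S$, say unmatched in $X$. The moves of $Y$ with end $a$ have rate $\beta+m_Y(Y(a))\le1+\varepsilon D$. Each neighbour $v$ of $a$ gives one move of $X$ with end $a$. This move is clean, with the following exceptions:

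- two $v$ outside the layer of $a$;
- at most $\varepsilon D$ which are unmatched in $X$;
- at most $\varepsilon D$ which are covered by a cross edge of $X$;
- at most $K$ which are covered by an edge of $S$;
- at most $2K$ which are adjacent to another hole of $S$;
- at most $\varepsilon D$ whose neighbour outside $F$ is unmatched in $Y$.

For the last item, note that these outside neighbours are all adjacent to the outside neighbour of $a$.

So risky moves have rate at most $5\varepsilon Dn_1$, and clean slides have rate at least $(1-5\varepsilon)Dn_1$. Each hole lies on exactly one edge of disagreement, so good deletions have rate at least $\beta(n_2-n_1)$. Exposed slides have rate at most $2n_2$.

Sum (3.3) over the interval, and apply (R2) with $\theta=1/10$. Apart from a total error $O(x)$, each round contributes at least $\delta$ times

$$0.45(1-5\varepsilon)Dn_1+5.4(n_2-n_1)-0.11Dn_1-4.4n_2\;\ge\;n_1+n_2.$$

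The lemma follows. □

**Lemma 3.6.** *At the end of a regular window, $\Phi(T^+)\ge K/2$ and $\Phi(T^-)\ge K/2$.*

*Proof.* A tracker loses value at most $B$ in one round, and $x=o(K)$. By Lemma 3.5, we therefore have $\Phi(T)\ge K/4$ throughout. Likewise, a tracker which reaches value $K$ stays at value at least $K/2$. By symmetry, it suffices to show that $T^+$ reaches value $K$.

We assign a *stage* to the start of each round. It is 3 if $T^+\ne\emptyset$. Otherwise no particle of $F_{y+1}$ is within distance 2 of $T$, so all holes of $T$ lie in $H_y$. The stage is then 0 if $T$ has no hole. It is 2 if $T$ has a hole $a$ with $a+e_1$ matched in both copies, and 1 in the remaining case. Let $t_i$ be the time spent in stage $i$.

The stage can fall only if a fixed witness changes. In stage 3 the witness is one member of $T^+$, in stage 2 it is the pair $a,a+e_1$, and in stage 1 it is one hole. The moves changing a witness have rate at most $4D$. By (R2), there are at most $5Dt_i+O(x)$ falls from stage $i$. We now exhibit moves which raise the stage.

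*Stage 0.* Select the deletion of one edge of $T$, choosing an edge with no hole as an endpoint if possible. Its rate is $\beta$. If there is such an edge, its deletion creates a hole, as in Case 2 above. If not, at least $K/4>4$ holes lie on edges of $T$, and one of them survives the round. The deletion makes room in $T$ and holes are added first, so the stage rises.

*Stage 1.* Take a hole $a\in T$, say unmatched in $X$. The vertex $v=a+e_1$ is unmatched in both copies. Select the moves of $X$ which match $v$ within its layer. Their rate is at least $\alpha(D-2)\ge1$, and $a$ is not an end of any of them.

If $Y$ does not also match $v$, then $v$ becomes a hole and we reach stage 3. If it does, $a$ is not an end of its move, since a slide $(v,Y(a),a)$ would require a triangle. So we reach at least stage 2.

*Stage 2.* Let $a$ be the witness, say unmatched in $X$, and put $v=a+e_1$ and $c=X(v)$. All neighbours of $v$ except $a$ lie in $F_{y+1}$, and that slab has no particle nearby. Hence $vc\in Y$ and $m_X(v)=m_Y(v)+1$.

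The rates at which $c$ becomes unmatched in $X$ and in $Y$ are thus at most $D$, and the first exceeds the second by 1. If $c$ becomes unmatched in $X$ alone, we reach stage 3. Apply (R2) with $\theta=D^{-2}$ to these two sets of moves and subtract. This gives at least $t_2/2-O(D^2x)$ rises from stage 2.

So for $i=0,1,2$ there are at least $\beta t_i/2-O(D^2x)$ rises from stage $i$. Between two such rises there is a fall from a higher stage. Therefore

$$t_i=O\big(D(t_{i+1}+\dots+t_3)+D^2x\big),\qquad i=0,1,2.$$

If $T^+$ never reached value $K$, Lemma 3.5 would give $t_3=O(K)$. Then $L=t_0+\dots+t_3=O(D^4x)$, contradicting $L\ge D^5$. □

### 3.5 A bound on the number of steps

We link the windows as follows. Every site $(y,0)$ is *seeded*, with $T$ consisting of $K$ edges of $X_0$ in $H_y$. At each seeded site $(y,j)$ we run the trackers during $[jL,(j+1)L]$. If $T^\pm$ ends with value at least $K/2$, then $(y\pm1,j+1)$ is seeded with this set, and $(y,j)$ is its *parent*. If there are two candidates we take the left one. Whenever a site $(y,j)$ is seeded, $X\ne Y$ at time $jL$.

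For each seeded site and each copy we define two *bad events*.

The first is that (R1) or (R2) fails for this copy. There are at most $D^7$ edges within distance 5 of $W$. Using conditional probabilities as tests, the failure of (R1) has price at most $(L/\delta)(\delta D^7)^2\le2/D$. By Lemma 3.2, the failure of (R2) has price $O(D^{25}e^{-x})$. So the first bad event has price $o(1)$ as $D\to\infty$. Its test lives on the window and on the layers within distance 10 of $H_y$.

The second bad event is that, for some multiple $t_0$ of $h$ in the window and some $v$ within distance 10 of $H_y$, one of the following holds:

- $\mathrm{dist}(v,W_{t_0})\le D^{0.2}$, and the event of Lemma 3.3 occurs;
- $\mathrm{dist}(v,W_{t_0})\le D(\ln D)^5$, and the event of Lemma 3.4 occurs.

For $t_0=0$ we use the extended intervals of these lemmas. A ball of radius $r$ has at most $\min\{(D+1)^r,\,2^d\binom{r+d}{d}\}$ vertices. The two items therefore concern $\exp(O(D^{0.2}\ln D))$ and $\exp(O(D\ln\ln D))$ vertices respectively. So the second bad event has price at most $\exp(-D^{0.8})$. Its test lives on $[jL,(j+2)L]$ and on the layers within distance $D^{0.1}$ of $H_y$.

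Call $(y,j)$ *closed* if a bad event occurs at $(y,j)$ or at one of $(y\pm1,j-1)$. Otherwise call it *open*.

**An open seeded site has a regular window.** Only (R3) needs proof. The moves changing a member of $W$ have rate at most $12KD$. By (R2), there are $O(KDh)$ of them in time $h$. So the trackers make $O(KDh)$ additions in that time, including any initial filling. Each addition extends their reach by at most 3. Hence $W_t$ lies within distance $Dh(\ln D)^3$ of $W_{t_0}$ for $t_0\le t\le t_0+h$.

The same holds in the parent's window, whose trackers supplied our initial set. Given $t$ in our window, choose multiples $t_0,t_0'$ of $h$ with

$$t\in[t_0+h,t_0+2h]\quad\text{and}\quad t\in[t_0'+\tau,t_0'+\tau+h].$$

Replace a negative value by 0, and use the parent's trackers for times before $jL$. Every vertex within distance 1 of $W_t$ is within $D^{0.2}$ of $W_{t_0}$ and within $D(\ln D)^5$ of $W_{t_0'}$. The second bad events do not occur, so (R3) holds.

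By Lemma 3.6, an open seeded site $(y,j)$ thus makes both $(y\pm1,j+1)$ seeded.

**Closed sites are jointly unlikely.** Suppose that $n$ given sites are closed. There are at most $12^n$ ways to name a responsible bad event for each. Every choice contains at least $n/12$ distinct events of the same kind and for the same copy.

For the first kind, the product rule applies to a subfamily containing a fixed fraction of these events. For the second kind, it applies to a fraction at least $cD^{-0.1}$. The two price bounds give

$$\mathbb P(\text{the $n$ sites are all closed})\le q^n,\qquad\text{where }q\to0\text{ as }D\to\infty. \tag{3.4}$$

We take $D$ so large that $q\le16^{-4}$.

**The contour argument.** Consider the sites with $1\le y\le N$ and $y+j$ even. Declare those with $j<0$ *reached*. A site with $j\ge0$ is reached if it is open and one of $(y\pm1,j-1)$ is reached. By induction, reached sites with $j\ge0$ are seeded.

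Tile the strip $[1,N]\times\mathbb R$ by the diamonds with vertices $(y\pm1,j)$ and $(y,j\pm1)$. Suppose that no site with $j=2^N$ is reached. Then the upper boundary of the reached diamonds contains a self-avoiding path of diamond sides, running from the left edge of the strip to the right edge. It has reached diamonds on its right, and its length $\ell$ is at least $N-1$.

At least $\ell/2$ of its steps go rightwards. The diamond above such a step is not reached but has a reached predecessor, so its site is closed. Each diamond accounts for at most two of these steps. Thus the path determines at least $\ell/4$ closed sites. There are at most $2^N+2$ starting points, so by (3.4)

$$\mathbb P\big(X=Y\text{ at time }2^NL\big)\le(2^N+2)\sum_{\ell\ge N-1}4^\ell q^{\ell/4}\le2^{3-N}. \tag{3.5}$$

**The main result**

**Theorem 3.7.** *For every $\lambda>0$ there is a $d_0(\lambda)$ with the following property. Let $d\ge d_0(\lambda)$, and consider a $d$-dimensional torus with edge set $E$, with all sides at least 4 and first side $N$. Let $P$ be the transition matrix of $mc_\lambda$, and start from the matchings $X_0,Y_0$ of Subsection 3.2. Then every Markovian coupling of $P$, and every Markovian coupling of $P_s$ with $0<s\le|E|/(2d)^{20}$, satisfies*

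$$\mathbb P\big(X_i=Y_i\text{ for some }i\le2^N\big)\le2^{4-N}.$$

*Proof.* Let the copies stay together after meeting. For a coupling of $P_s$, group consecutive batches into rounds with $\frac12D^{-20}\le\delta\le D^{-20}$, and apply (3.5).

For a coupling of $P$, let each round consist of an independent Poisson number of its steps, with mean $2|E|D^{-20}\ge2$. With probability at least $1/2$, independently of the coupling, $2^N$ rounds contain at least $2^N$ steps. So (3.5) gives the result, with an extra factor 2. □

**Corollary 3.8.** *Under the assumptions of Theorem 3.7, with $N\ge5$, the following hold.*

*(a) Suppose that one step of $mc_\lambda$ can be coupled so as to contract some metric by a factor $1-\kappa$ in expectation, and that the nonzero distances lie in $[1,R]$. Then $\kappa\le2^{-N}\ln(2R)$.*

*(b) For every representation of $mc_\lambda$ by i.i.d. random maps, coupling from the past [14] needs more than $2^N$ maps with probability at least $1-2^{4-N}$.*

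*Proof.* For (a), iterating the coupling gives $1/2\le R(1-\kappa)^{2^N}$. For (b), two trajectories driven by the same maps form a Markovian coupling, and forward and backward compositions have the same law. □

### 3.6 Remarks

1. For fixed $\lambda$ and $d$, the range of $s$ in Theorem 3.7 is optimal up to a logarithmic factor. By Theorem 2.1, an optimal coupling of one batch with $s=C|E|\ln|E|$ meets with probability at least $1/2$, for a suitable $C$.

2. For the torus $N\times4\times\dots\times4$, the bound $2^N$ is exponential in the volume. This is the largest possible order, since independent copies meet within exponential time. For equal sides we expect $\exp(cN^d)$, but we have not proved this. Our trackers are confined in only one coordinate.

3. The proof gives a very large $d_0(\lambda)$. We do not know whether Markovian couplings of $mc_\lambda$ fail for $d=2$ or $3$ at large $\lambda$. We also do not know whether a metric other than the Hamming distance permits cubes of side $o(\sqrt d)$.

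## References

[1] Bayati, M., Gamarnik, D., Katz, D., Nair, C. and Tetali, P. (2007). Simple deterministic approximation algorithms for counting matchings. *Proc. 39th STOC*, 122-127.

[2] Bérard, J. (2022). A probabilistic cellular automaton that admits no successful basic i.i.d. coupling. arXiv:2207.14569.

[3] van den Berg, J. and Brouwer, R. (2000). Random sampling for the monomer-dimer model on a lattice. *J. Math. Phys.* **41**, 1585-1597. Also CWI Report PNA-R9917.

[4] Bernard, E.P., Chanal, C. and Krauth, W. (2010). Damage spreading and coupling in Markov chains. arXiv:1010.1195.

[5] Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th FOCS*, 223-231.

[6] Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2025). Faster mixing of the Jerrum-Sinclair chain. arXiv:2504.02740.

[7] Chen, Z., Liu, K. and Vigoda, E. (2020). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. arXiv:2011.02075.

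[8] Durrett, R. (1984). Oriented percolation in two dimensions. *Ann. Probab.* **12**, 999-1040.

[9] Godsil, C.D. (1981). Matchings and walks in graphs. *J. Graph Theory* **5**, 285-297.

[10] Heilmann, O.J. and Lieb, E.H. (1972). Theory of monomer-dimer systems. *Commun. Math. Phys.* **25**, 190-232.

[11] Jerrum, M. and Sinclair, A. (1996). The Markov chain Monte Carlo method: an approach to approximate counting and integration. In *Approximation Algorithms for NP-hard Problems*, D. Hochbaum (ed.), PWS Publishing, Boston.

[12] Kumar, V.S.A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum-Sinclair chain. *Random Structures Algorithms* **18**, 1-17.

[13] Miao, T. and Yin, Y. (2026). Sampling matchings in near-linear time. arXiv:2609.21936.

[14] Propp, J.G. and Wilson, D.B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9**, 223-252.
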